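\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Which Narratives Polarize?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Eliaz--Spiegler model of competing narratives, opinion splits between two policies if narratives are perfect directed acyclic graphs (DAGs) and the set of variables is rich. I drop perfection, keeping variables binary and the action without perceived causes. For every DAG, offered alongside a correct narrative, I determine exactly which policy distributions arise in equilibrium for some rich set of variables and some scale of costs. The DAGs that can attribute an effect to the action fall into four types. Such a DAG rules out consensus if and only if it is perfect on the consequence and its ancestors. When all DAGs on four or more variables compete, every finitely supported policy distribution whose mean is not one half can arise. With three variables this is false.
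\end{abstract}

\section{Introduction}

When a public debate splits into two camps, it is tempting to blame the stories that the camps tell. Eliaz and Spiegler (2018, 2020; henceforth ES) gave this diagnosis a formal basis. They represent a narrative by a directed acyclic graph (DAG) that links a binary action to a consequence through some auxiliary variables. The public fits each narrative to historical data, and adopts the narrative and policy that promise the most. Their central result is that equilibrium opinion divides between exactly two policies, which flank the public's ideal policy $d^*$.

The result has two assumptions. The available variables must be \emph{rich}, which roughly means that they allow some distortion and treat the two actions symmetrically. And the DAGs must be \emph{perfect}: two direct causes of a variable must themselves be linked. The second assumption excludes many ordinary stories. In a debate over fiscal stimulus, it admits the ``lever'' narrative
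\[
\text{fiscal policy}\ \rightarrow\ \text{interest rate}\ \rightarrow\ \text{growth}
\]
but not the ``opportunity'' narrative
\[
\text{fiscal policy}\ \rightarrow\ \text{growth}\ \leftarrow\ \text{interest rate}.
\]
ES study this one imperfect DAG, mainly for $d^*=\half$. They leave open how many policies it can support, and what happens with unrestricted DAGs over more variables.

This paper characterizes equilibrium policies for every DAG in which the action has no causes. Say that a DAG \emph{sustains} a distribution over policies if, when it competes with a correct narrative, the distribution is an equilibrium outcome for some rich set of variables and some scale of the cost of departing from $d^*$. The DAGs that can attribute an effect to the action fall into four types, and what a DAG sustains depends only on its type (Proposition \ref{main}).

Two of the types generalize the narratives above. For a third, add the exchange rate to the opportunity narrative as another unrelated cause of growth. I call this type \emph{free}. For the fourth, let fiscal policy also cause both rates. I call this type \emph{stratified}. When $d^*>\half$, the policies $d$ on which the public can be unanimous are as follows.
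\begin{center}
\begin{tabular}{ll}
\hline
Type of DAG & Possible consensus policies\\
\hline
Lever & none\\
Opportunity & $\half<d\le d^*$\\
Stratified & $d\ge d^*$\\
Free & every $d\ne\half$\\
\hline
\end{tabular}
\end{center}
The lever DAGs are exactly those among the four types that are perfect on the consequence and its ancestors. The sufficient condition of ES is thereby replaced by a necessary and sufficient one.

I then let DAGs compete with one another (Proposition \ref{families}). If all DAGs on $n\ge4$ variables are feasible, every finitely supported policy distribution is sustained, with one exception: the mean cannot be $\half$ unless $d^*=\half$. For $n=3$ there are further restrictions, but when $d^*=\half$ any positive number of policies can appear on each side of $d^*$.

These constructions tailor the variables to the outcome. Proposition \ref{dense} shows that the contrast survives in the limit in which all variables are available. Lever DAGs of any size then give a unique, strictly polarized policy distribution. With all DAGs feasible, the cost of every equilibrium policy is exponentially small in $n$, so opinion concentrates near $d^*$.

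\medskip
\noindent\textit{Related literature}

\noindent The closest work is ES. Proposition numbers below refer to their 2018 version. The argument that no status-quo distortion yields two policies is theirs, as are deviations to mirror-image narratives and the use of rare events to inflate beliefs. My results qualify two statements in that version: the strict inequalities in its Proposition 3 need an additional assumption, and its Proposition 5 has counterexamples. These remarks concern the 2018 text only.

The belief-formation rule is due to Spiegler (2016). Spiegler (2017, 2020) relates perfection to correct marginals and unbiased estimates, and Lemma \ref{restrict}(i) below is a version of that fact. Eliaz, Spiegler and Weiss (2019) bound the false correlation that a fitted model can produce. My question concerns the directions in which beliefs can be distorted, and how these depend on past behavior. Eliaz, Galperti and Spiegler (2022) and Eliaz and Spiegler (2024) study narratives in models of mobilization and of media, and Ambuehl, Bhui and Thysen (2026) survey the field. Asking which outcomes an equilibrium model can generate as its primitives vary follows the Sonnenschein--Mantel--Debreu tradition (Debreu 1974).

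\section{The Model}

The model is that of ES. There are $n\ge3$ binary variables. The \emph{action} is $a=x_1$ and the \emph{consequence} is $y=x_n$. They are independent, and $y=1$ has probability $\mu\in(0,1)$. A \emph{selection} of auxiliary variables is a full-support conditional distribution $q(x_2,\dots,x_{n-1}\mid a,y)$. Equivalently, it is a pair $q=(P_0,P_1)$ of full-support distributions of $(x_2,\dots,x_n)$, one for each action, with $P_a(y=1)=\mu$. If $a=1$ has historical frequency $t$, the pooled data are
\[
P_t=tP_1+(1-t)P_0 .
\]
The \emph{mirror} of $q$ is $\tilde q=(P_1,P_0)$.

\medskip
\noindent\textit{Narratives and beliefs}

\noindent Throughout, a DAG is defined on a subset of the variables that includes $a$ and $y$, and $a$ has no parents.\footnote{This holds in all the examples of ES and in their analysis of imperfect DAGs. For perfect DAGs it loses no generality, since any node of a perfect DAG is parentless in some equivalent perfect DAG (see Spiegler 2020).} A \emph{narrative} is a pair $(q,R)\in Q\times\cR$, where $Q$ is a finite set of selections and $\cR$ is a set of DAGs. As in the proof of ES's Proposition 3, $\cR$ always contains $a\rightarrow y$, which induces correct beliefs.

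Given $R$, let $H$ be the subgraph induced by $y$ and its ancestors other than $a$. Write $H(i)$ for the parents of $i$ in $H$. The nodes of $H$ are of two \emph{kinds}: a node is \emph{exposed} if it is a child of $a$, and \emph{pooled} otherwise. Fitting $R$ to the data by the Bayesian-network factorization, and conditioning on $a$, gives
\begin{equation}\label{fit}
\hat P_{a,t}(x_H)=\prod_{i\text{ exposed}}P_a(x_i\mid x_{H(i)})\prod_{i\text{ pooled}}P_t(x_i\mid x_{H(i)}).
\end{equation}
The narrative's \emph{distortion} is $b_a(q,t)=\hat P_{a,t}(y=1)-\mu$, where $R$ is suppressed. Write $b=(b_0,b_1)$. By (\ref{fit}),
\begin{equation}\label{mirror}
b_a(\tilde q,t)=b_{1-a}(q,1-t).
\end{equation}

\noindent\textit{Policies and equilibrium}

\noindent A \emph{policy} $d\in D=[\varepsilon,1-\varepsilon]$ is a proposed frequency of $a=1$, where $0<\varepsilon<\half$. It costs $\lambda c(d)$, where $\lambda>0$ and $c(d)=C(d-d^*)$. The function $C$ is even, differentiable and strictly convex, with $C(0)=0$. The ideal policy is interior, and I label the actions so that $\half\le d^*<1-\varepsilon$.

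The \emph{line} of a narrative at frequency $t$ is $\ell(d)=db_1+(1-d)b_0$. The narrative and the policy $d$ yield net anticipatory utility $\mu+\ell(d)-\lambda c(d)$.

\begin{definition}
An equilibrium is a frequency $\alpha$ and a distribution over narrative-policy pairs, such that the mean policy is $\alpha$ and every pair in the support maximizes net anticipatory utility at $t=\alpha$.
\end{definition}

An equilibrium exists (ES, Proposition 1). Its \emph{outcome} is its marginal distribution $\pi$ over policies. Each narrative has a single best policy, so $\pi$ has finite support.

\begin{definition}
The pair $(Q,\cR)$ is rich if $Q$ is closed under mirrors and, for every $t\in(0,1)$, some narrative has $b_0\ne b_1$. The set $\cR$ sustains $\pi$ if $\pi$ is an equilibrium outcome for some $\lambda>0$ and some $Q$ such that $(Q,\cR)$ is rich. A DAG $R$ sustains $\pi$ if $\{R,\ a\rightarrow y\}$ does.
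\end{definition}

Richness is defined as in ES. The primitives $n,\mu,\varepsilon,C,d^*$ are fixed and arbitrary.

A \emph{supporting line} at $d$ is an affine function $T_d$ with $T_d\le c$ on $D$ and $T_d(d)=c(d)$. Its slope has the sign of $d-d^*$, and for interior $d$ it is the tangent. Write equilibrium utility as $\mu+\lambda w$. Then $w\ge0$, because $a\rightarrow y$ can be paired with $d^*$. Hence a finitely supported $\pi$ with mean $\alpha$ is an equilibrium outcome if and only if there is $w\ge0$ such that, at $t=\alpha$:
\begin{itemize}
\item[(E1)] every narrative's line satisfies $\ell\le\lambda(w+c)$ on $D$;
\item[(E2)] for each $d$ in the support of $\pi$, some narrative has the line $\lambda(w+T_d)$, where $T_d$ is a supporting line at $d$.
\end{itemize}

The \emph{reflection} of $\ell$ is the line $d\mapsto\ell(1-d)$.

\begin{lemma}\label{reflect}
Let $d^*>\half$. If the set of feasible lines in an equilibrium is closed under reflection, every policy in its support is at least $d^*$.
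\end{lemma}

\begin{proof}
Suppose $d<d^*$ is chosen with the line $\ell$, which is then strictly decreasing. If $d<\half$, the reflection has the value $\ell(d)$ at the strictly cheaper policy $1-d$. If $d\ge\half$, it has the value $\ell(1-d^*)>\ell(d)$ at the costless policy $d^*$. Both contradict optimality.
\end{proof}

By (\ref{mirror}), at $t=\half$ taking mirrors reflects lines. So when $d^*>\half$, no sustained distribution has mean $\half$. Call a distribution on $D$ \emph{admissible} if it has finite support, and either its mean differs from $\half$ or $d^*=\half$. Only admissible distributions can be sustained, whatever $\cR$ is.

\section{An Example: An Optimistic Consensus}

Let $n=3$ and $\mu=d^*=\half$, and let $\cR$ contain all DAGs. The action is the fiscal stance, $x_2$ is the monetary stance, and $y=1$ is high growth. The two stances usually agree, but growth is more common when they differ:
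\[
P_a(x_2=a)=\tfrac34,\qquad P_a(y=1\mid x_2=a)=\tfrac25,\qquad P_a(y=1\mid x_2\ne a)=\tfrac45 .
\]
Call this selection $q$. A second selection $q'$ has the same distribution of $x_2$ given $a$, but says little about growth: $P'_0(y=1\mid x_2)=0.5$, $P'_1(y=1\mid x_2=0)=0.53$ and $P'_1(y=1\mid x_2=1)=0.49$. Let $Q$ consist of $q$, $q'$ and their mirrors.

\begin{claim}
The pair $(Q,\cR)$ is rich, and for every cost function there is an equilibrium whose only policy is $d^*$.
\end{claim}

\begin{proof}
Under $a\rightarrow y\leftarrow x_2$, formula (\ref{fit}) gives $b_1(q,t)=(1-t)/5$ and $b_0(q,t)=t/5$. These differ unless $t=\half$, and $b(q',\half)=(0,0.01)$. This proves richness.

At $t=\half$, this DAG and $q$ promise growth with probability $0.6$ under either action. The only other DAG that can distort beliefs is $a\rightarrow x_2\rightarrow y$. It does not distort under $q$, because $P_{1/2}(y=1\mid x_2)=\half$. The mirror of $q$ merely relabels $x_2$. Neither $q'$ nor its mirror can promise more than $0.53$. So $(q,\ a\rightarrow y\leftarrow x_2)$ and the policy $\half$ are optimal.
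\end{proof}

The prevailing narrative treats the central bank as independent of the government, and so overstates how often the two stances differ. This makes both actions look better by the same amount. The public is misled, but has no reason to divide.

The example contradicts Proposition 5 of ES, which asserts that policies on both sides of $d^*$ must appear in this setting. The proof there takes an opportunity narrative with $b_0=b_1$ to have no distortion. The example suggests that we should first find out which pairs $(b_0,b_1)$ a DAG can produce, and what the mirror narrative then produces.

\section{Analysis}

\subsection{Four Types of Narratives}

A \emph{collider} is a node of $H$ with two parents in $H$ that are not linked. Thus $H$ is perfect if and only if it has no collider. The lemmas of this section are proved in the Appendix.

\begin{lemma}\label{graph}
List the nodes of $H$ as $h_1,\dots,h_r=y$, with parents before children. Suppose no node after $h_k$ is a collider. Then every node before $h_k$ is an ancestor of $h_k$, and
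\begin{equation}\label{chain}
h_{l-1}\in H(h_l)\subseteq H(h_{l-1})\cup\{h_{l-1}\}\qquad\text{for all }l>k .
\end{equation}
\end{lemma}

In particular, a perfect $H$ contains a path $h_1\rightarrow\cdots\rightarrow h_r$ through all its nodes, and so its order is unique.

\begin{definition}
A DAG is inert if no node of $H$ is exposed, or if $H$ is perfect and all its nodes are exposed. Any other DAG is:
\begin{itemize}
\item a lever DAG, if $H$ is perfect and consists of a nonempty block of exposed nodes followed by a nonempty block of pooled nodes;
\item an opportunity DAG, if $H$ is perfect and consists of two such blocks in the opposite order;
\item stratified, if $H$ is imperfect and all its nodes are exposed;
\item free, otherwise.
\end{itemize}
\end{definition}

So a free DAG has nodes of both kinds, and either $H$ is imperfect or the kind changes at least twice along its order.

Call $R$ \emph{$y$-perfect} if the subgraph induced by $y$ and all its ancestors is perfect. This means that $H$ is perfect and the parents in $H$ of exposed nodes are exposed. By Lemma \ref{graph}, the non-inert $y$-perfect DAGs are exactly the lever DAGs.

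\subsection{Feasible Beliefs}

Each type other than the free one imposes a linear restriction on beliefs.

\begin{lemma}\label{restrict}
Fix a selection $q$.
\begin{itemize}
\item[(i)] If $R$ is $y$-perfect, then $tb_1(q,t)+(1-t)b_0(q,t)=0$.
\item[(ii)] If $R$ is an opportunity DAG, there are constants $A,B$ such that $b_1(q,t)=(1-t)A$ and $b_0(q,t)=tB$.
\item[(iii)] If $R$ is stratified, $b(q,t)$ does not depend on $t$.
\item[(iv)] If $R$ is inert, $b_0(q,t)=b_1(q,t)$.
\end{itemize}
\end{lemma}

By (iv), an inert DAG cannot supply richness, and so sustains nothing. Part (i) is the ``no status-quo distortion'' property of ES: at frequency $\alpha$, the line vanishes at $\alpha$. Parts (ii) and (iii), with (\ref{mirror}), determine the mirror's line from the original line $\ell$. For a stratified DAG it is the reflection. For an opportunity DAG it is obtained by exchanging $A$ and $B$:
\begin{equation}\label{dagger}
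\ell^\dagger(d)=d\,\frac{1-\alpha}{\alpha}\,\ell(0)+(1-d)\,\frac{\alpha}{1-\alpha}\,\ell(1).
\end{equation}

The next lemma is the main technical step. It provides a converse for every DAG of each type.

\begin{lemma}\label{realize}
Fix $R$ and $\alpha\in(0,1)$. The following hold for all $\theta=(\theta_0,\theta_1)$ in some neighborhood of the origin.
\begin{itemize}
\item[(i)] If $R$ is a lever DAG, some $q$ has a line with slope $\theta_0$ at $\alpha$. If $\alpha\ne\half$, we can also require the line of $\tilde q$ to have slope $\theta_1$.
\item[(ii)] If $R$ is an opportunity, stratified or free DAG, some $q$ has $b(q,\alpha)=\theta$. If $R$ is free and $\alpha\ne\half$, we can also require $b(\tilde q,\alpha)=0$.
\end{itemize}
\end{lemma}

Richness concerns all frequencies, not just the equilibrium one. The following lemma takes care of this.

\begin{lemma}\label{open}
Let $R$ be non-inert. Every nonempty open set of selections has a finite subset such that, for each $t\in(0,1)$, some member $q$ has $b_0(q,t)\ne b_1(q,t)$.
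\end{lemma}

\subsection{Polarization and Consensus}

I can now state the main result.

\begin{proposition}\label{main}
A non-inert DAG sustains a distribution $\pi$ with mean $\alpha$ if and only if $\pi$ is admissible and meets the condition for the DAG's type.
\begin{description}
\item[Lever.] The support consists of two distinct policies $d_l\le d^*\le d_r$, and there are supporting lines at them with $T_{d_l}(\alpha)=T_{d_r}(\alpha)$.
\item[Opportunity.] There are $w\ge0$ and a supporting line $T_d$ at each $d$ in the support such that $(w+T_d)^\dagger\le w+c$ on $D$.
\item[Stratified.] Either $d^*=\half$, or every policy in the support is at least $d^*$.
\item[Free.] There is no further condition.
\end{description}
Whenever $\pi$ is sustained, any sufficiently small $\lambda$ can be used.
\end{proposition}

\begin{proof}
\emph{Necessity.} Admissibility was shown in Section 2. The opportunity condition follows from (E1), (E2) and (\ref{dagger}). The stratified condition follows from Lemma \ref{reflect}.

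For the lever condition, I use only richness and the fact that all feasible lines vanish at $\alpha$. If $\alpha$ were in the support, (E2) would give $w+c(\alpha)=0$, so $w=0$ and $\alpha=d^*$. Richness provides a non-constant line that vanishes at $d^*$. It violates (E1), because $c'(d^*)=0$. Thus $\alpha$ is not in the support, and since it is the mean, there are policies on both sides of it.

Two policies on the same side of $\alpha$ are accompanied by the same line, because one of two distinct lines through $(\alpha,0)$ is strictly higher on that whole side. By strict convexity, the two policies coincide. So the support is $\{d_l,d_r\}$ with $d_l<\alpha<d_r$, and $T_{d_l}(\alpha)=T_{d_r}(\alpha)=-w$. If $d_l>d^*$, its line is increasing and is positive at $d_l$, so it cannot vanish at $\alpha$. Hence $d_l\le d^*$, and likewise $d_r\ge d^*$.

\emph{Sufficiency.} In each case I specify $w\ge0$ and lines $T_d$, and take $\lambda$ small enough for Lemma \ref{realize} to apply. Call $q$ \emph{harmless} if the lines of $q$ and $\tilde q$ satisfy (E1). It suffices to find a harmless $q_d$ with line $\lambda(w+T_d)$ for each $d$ in the support, and a nonempty open set of harmless selections. We then let $Q$ consist of the $q_d$, the finite subset given by Lemma \ref{open}, and their mirrors. Note that if $\alpha=\half$, then $d^*=\half$ and $c(d)=c(1-d)$. In that case the line of $\tilde q$ satisfies (E1) whenever the line of $q$ does.

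For a lever DAG, put $w=-T_{d_l}(\alpha)=-T_{d_r}(\alpha)$. The slopes of the two supporting lines satisfy $s_l\le0\le s_r$ and $s_l<s_r$. Both lines are nonpositive at $d^*$, so one of them is nonpositive at $\alpha$, and $w\ge0$. A line through $(\alpha,0)$ with slope in $[\lambda s_l,\lambda s_r]$ is a convex combination of the two lines $\lambda(w+T_d)$, and so satisfies (E1). Lemma \ref{realize}(i) supplies the $q_d$, with mirror slope zero if $\alpha\ne\half$. For the open set, require the slope of $q$, and that of $\tilde q$ if $\alpha\ne\half$, to lie in $(\lambda s_l,\lambda s_r)$. The same lemma shows that this set is nonempty.

For an opportunity DAG, take $w$ and $T_d$ from the condition. Lemma \ref{realize}(ii) supplies the $q_d$, which are harmless by (\ref{dagger}). The selections with $b_0,b_1<0$ at $\alpha$ form a nonempty open harmless set.

In the other two cases, take $w=1$ and any supporting lines. If all auxiliary variables are independent of each other and of $(a,y)$, there is no distortion, and a neighborhood of that selection is harmless. For a free DAG, Lemma \ref{realize}(ii) supplies harmless $q_d$ directly. For a stratified DAG we must check that $T_d(1-e)\le c(e)$ for $e\in D$. If $d^*=\half$ or $e\le\half$, then $T_d(1-e)\le c(1-e)\le c(e)$. Otherwise $d\ge d^*$, so $T_d$ is nondecreasing and $T_d(1-e)\le T_d(e)\le c(e)$.
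\end{proof}

The lever condition also restricts the sizes of the two camps. With quadratic costs and interior policies, tangents meet at the midpoint, so the camps are equally large.

The condition allows one camp to sit exactly at $d^*$, whereas ES's Proposition 3 states strict inequalities. The reason is visible in (\ref{mirror}). The mirror reverses the slope that a narrative would have at $1-\alpha$, which need not have the same sign as its slope at $\alpha$. Richness therefore does not guarantee distortions in both directions at the equilibrium frequency.

The following corollary makes the opportunity condition more concrete, and proves the table in the Introduction. A \emph{consensus} at $d$ is the point mass at $d$.

\begin{corollary}\label{consensus}
(i) If $d^*=\half$, an opportunity DAG sustains exactly the finitely supported distributions with mean $\half$.

(ii) If $d^*>\half$, a consensus at $d$ is sustained by an opportunity DAG if and only if $\half<d\le d^*$, by a stratified DAG if and only if $d\ge d^*$, and by a free DAG if and only if $d\ne\half$.

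(iii) A non-inert DAG sustains no consensus if and only if it is $y$-perfect.
\end{corollary}

\begin{proof}
Consider an equilibrium with an opportunity DAG and a rich $Q$.

First, $\alpha\ge\half$. Otherwise some chosen policy satisfies $d\le\alpha<\half$. Its line is strictly decreasing and is positive at $d$, so $\ell(0)>\max\{0,\ell(1)\}$. With $\rho=(1-\alpha)/\alpha>1$,
\[
\ell^\dagger(1-d)-\ell(d)=(\rho-1)\big[(1-d)\ell(0)-d\,\ell(1)/\rho\big]>0 .
\]
Since $c(1-d)\le c(d)$, this contradicts optimality. If $d^*=\half$, symmetry gives $\alpha=\half$. Conversely, at $\alpha=d^*=\half$ the line $\ell^\dagger$ is the reflection of $\ell$, and the opportunity condition always holds. This proves (i).

Second, some chosen policy is at most $d^*$. Otherwise the smallest one satisfies $d^*<d\le\alpha$. Its line is increasing, so $\ell(\alpha)\ge\ell(d)>\lambda w\ge0$. In the notation of Lemma \ref{restrict}(ii), $\ell(\alpha)=\ell^\dagger(\alpha)=\alpha(1-\alpha)(A+B)$. The slopes of $\ell$ and $\ell^\dagger$ add up to $(1-2\alpha)(A+B)<0$. So $\ell^\dagger$ is decreasing and $\ell^\dagger(d^*)>\lambda w$, contradicting (E1).

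These two facts and admissibility give necessity for opportunity DAGs in (ii). For sufficiency, let $\half<\alpha\le d^*$ and put $A=B=c'(\alpha)/(1-2\alpha)\ge0$. The line $\ell$ with these constants has slope $c'(\alpha)$ and satisfies $\ell^\dagger=\ell$. It equals $w+T_\alpha$ for $w=2\alpha(1-\alpha)A-c(\alpha)$. By convexity,
\[
c(\alpha)\le(2\alpha-1)A(d^*-\alpha)\le2\alpha(1-\alpha)A ,
\]
so $w\ge0$. The rest of (ii) is immediate from Proposition \ref{main}. For (iii), a lever DAG sustains no consensus, whereas the other three types sustain a consensus at $d^*$.
\end{proof}

\section{Competition among DAGs}

\subsection{Unrestricted DAGs}

Proposition \ref{main} does not by itself determine what a larger set $\cR$ sustains. Every feasible DAG can use every selection, and a selection designed for one DAG may serve a rival better. The next result overcomes this difficulty for the set of all DAGs. Let $R^o$ be $a\rightarrow y\leftarrow x_2$. For $n\ge4$, let $R^{oo}$ be $R^o$ with the additional node $x_3$ and link $x_3\rightarrow y$.

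\begin{proposition}\label{families}
(i) If all DAGs in $\cR$ are $y$-perfect and $(Q,\cR)$ is rich, every equilibrium outcome satisfies the lever condition. If lines with positive and with negative slope are both feasible at the equilibrium frequency, then $d_l<d^*<d_r$.

(ii) If every DAG in $\cR$ is $y$-perfect or an opportunity DAG, every sustained distribution has a policy $d\le d^*$ in its support. When $n=3$, this covers every $\cR$.

(iii) If $R^o\in\cR$ and $d^*=\half$, then $\cR$ sustains every finitely supported distribution with mean $\half$.

(iv) If $R^{oo}\in\cR$, then $\cR$ sustains every finitely supported distribution whose mean is not $\half$.

Consequently, for $n\ge4$ the set of all DAGs sustains exactly the admissible distributions.
\end{proposition}

\begin{proof}
(i) The necessity argument for the lever condition applies unchanged. If both signs of slope are feasible, some non-constant line is nonnegative at $d^*$, and (E1) forces $w>0$. The policy $d^*$ would then require the constant line $\lambda w$, which does not vanish at $\alpha$.

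(ii) If all policies exceed $d^*$, the line of the smallest one is positive at $\alpha$, so it comes from an opportunity DAG. The second argument in the proof of Corollary \ref{consensus} gives a contradiction. When $n=3$, $H$ has at most two nodes, so it is perfect and changes kind at most once.

(iii) and (iv) Put $w=1$, and fix a supporting line $T_d$ at each $d$ in the support. In the Appendix I construct, for all small $\lambda$, a selection $q_d$ with two properties. It has the line $\lambda(1+T_d)$ under $R^o$ in case (iii), and under $R^{oo}$ in case (iv). Moreover, the lines of $q_d$ and $\tilde q_d$ satisfy (E1) under \emph{every} DAG. Selections close to full independence also satisfy (E1) under every DAG, as do their mirrors. Lemma \ref{open} completes the construction of $Q$ as before.
\end{proof}

Part (iii) answers the question of ES whether, with all three-node DAGs feasible, there is exactly one policy on each side of $d^*=\half$. There can be any positive number on each side. Parts (ii) and (iv) show that four is the smallest number of variables with which the entire public can favor policies more extreme than $d^*$.

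\subsection{Large Sets of Variables}

Now fix $\lambda$, and let $Q_1,Q_2,\dots$ be finite sets such that every selection is the limit of some sequence $q_k\in Q_k$. Let $\pi_k$ be any equilibrium outcome for $Q_k$. ES study this limit for $n=3$. Part (i) below extends their uniqueness result (Proposition 4), at the level of policies, to every $n$.

\begin{proposition}\label{dense}
(i) Suppose $\cR$ consists of $y$-perfect DAGs and contains a lever DAG. Then $\pi_k$ converges weakly to a distribution supported on two policies $d_l<d^*<d_r$. The limit does not depend on the choice of the $Q_k$ or of the equilibria.

(ii) Suppose $\cR$ contains all DAGs. Then every policy $d$ in the support of a limit point of $(\pi_k)$ satisfies $\lambda c(d)\le(1-\mu)^{n-2}$.
\end{proposition}

\begin{proof}
(i) Let $F(t)$ be the supremum of $b_1(q,t)$ over all selections and all $R\in\cR$. It is positive by Lemma \ref{realize}(i). By (\ref{mirror}), the supremum of $b_0$ is $F(1-t)$.

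By (\ref{fit}), $b_1$ depends only on $P_1$ and $P_t$. Given $t'<t$, keep $P_1$ and replace $P_0$ by
\[
\frac{(t-t')P_1+(1-t)P_0}{1-t'} .
\]
The new selection has pooled data $P_t$ at frequency $t'$. So $F$ is nonincreasing. The same argument with the actions exchanged shows that the supremum of $-b_0$ is nondecreasing. By Lemma \ref{restrict}(i), that supremum is $tF(t)/(1-t)$. Together, these facts imply that $F$ is continuous.

Take a subsequence along which $\pi_k\rightarrow\pi$, with means $\alpha_k\rightarrow\alpha\in D$. The maximum of $b_1(q,\alpha_k)$ over $Q_k\times\cR$ tends to $F(\alpha)$: the upper bound follows from continuity of $F$, and the lower bound from continuity of $b_1$ and the assumption on $Q_k$. Likewise, the maximum of $b_0$ tends to $F(1-\alpha)$. Hence the upper envelope of feasible lines converges uniformly to $\max\{\ell^r_\alpha,\ell^l_\alpha\}$, where
\[
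\ell^r_t(d)=F(t)\frac{d-t}{1-t},\qquad \ell^l_t(d)=F(1-t)\frac{t-d}{t}.
\]
So $\pi$ is supported on the maximizers of $\max\{\ell^r_\alpha,\ell^l_\alpha\}-\lambda c$.

Let $U_r(t)$ and $U_l(t)$ be the maxima of $\ell^r_t-\lambda c$ and $\ell^l_t-\lambda c$ on $D$. They have unique maximizers $d_r(t)>d^*>d_l(t)$. One of the two lines is nonnegative at $d^*$, so $\max\{U_r,U_l\}>0$. Also, $U_r(t)>0$ implies $d_r(t)>t$, and $U_l(t)>0$ implies $d_l(t)<t$. Since $\pi$ has mean $\alpha$, it must use both policies, and $U_r(\alpha)=U_l(\alpha)>0$.

Suppose two frequencies $t'<t$ both satisfy this condition. Evaluating at $d_r(t)$ and using the monotonicity of $F$ gives $U_r(t')>U_r(t)$. Evaluating at $d_l(t')$ gives $U_l(t)>U_l(t')$. This is a contradiction. Thus $\alpha$ is unique, and it determines the two policies and their weights. All subsequential limits therefore coincide.

(ii) Let $P_0=P_1$. Given $y=0$, the auxiliary variables are all $0$ with probability $1-\eta^2$, and are drawn uniformly otherwise. Given $y=1$, they are all $1$ with probability $1-\eta$, and are drawn uniformly otherwise. As $\eta\rightarrow0$, each has mean tending to $\mu$, and the probability of $y=1$ given any nonzero configuration tends to one. Under the DAG whose only links go from the auxiliary variables to $y$, the belief in $y=1$ therefore tends to $1-(1-\mu)^{n-2}$. These narratives can be approximated in $Q_k$ and paired with $d^*$. So the lower limit of equilibrium utility is at least $1-(1-\mu)^{n-2}$, whereas a policy $d$ yields at most $1-\lambda c(d)$.
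\end{proof}

The monotonicity of $F$ is a general form of the diminishing returns that ES obtain by calculation for three variables. Whatever can be promised about an action can still be promised when that action becomes rarer.

\section{Conclusion}

Whether competing narratives must divide opinion depends on their causal structure. Lever narratives cannot flatter the status quo, so they attract support only by promising change, and this makes consensus impossible. The other three types can flatter it. A consensus under opportunity narratives is weakly more moderate than the ideal policy, and one under stratified narratives is weakly more extreme. Free narratives, and unrestricted competition with at least four variables, impose nothing beyond admissibility.

Several questions remain. I have characterized the sustained outcomes for each single DAG and for the set of all DAGs when $n\ge4$, but not for every intermediate set. Imperfect DAGs in which the action has causes are not covered. Finally, Proposition \ref{dense} describes policies, and does not identify the narratives that prevail in the limit.

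\section*{References}

\begin{description}
\item Ambuehl, S., R. Bhui and H. Thysen (2026), ``Mental Models of Causal Structure in Economics and Psychology,'' arXiv:2603.29070.
\item Debreu, G. (1974), ``Excess Demand Functions,'' \emph{Journal of Mathematical Economics} 1, 15--21.
\item Eliaz, K., S. Galperti and R. Spiegler (2022), ``False Narratives and Political Mobilization,'' arXiv:2206.12621.
\item Eliaz, K. and R. Spiegler (2018, 2020), ``A Model of Competing Narratives,'' arXiv:1811.04232; \emph{American Economic Review} 110, 3786--3816.
\item Eliaz, K. and R. Spiegler (2024), ``News Media as Suppliers of Narratives (and Information),'' arXiv:2403.09155.
\item Eliaz, K., R. Spiegler and Y. Weiss (2019), ``Cheating with (Recursive) Models,'' arXiv:1911.01251.
\item Spiegler, R. (2016), ``Bayesian Networks and Boundedly Rational Expectations,'' \emph{Quarterly Journal of Economics} 131, 1243--1290.
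\item Spiegler, R. (2017), ``\,`Data Monkeys': A Procedural Model of Extrapolation from Partial Statistics,'' \emph{Review of Economic Studies} 84, 1818--1841.
\item Spiegler, R. (2020), ``Can Agents with Causal Misperceptions Be Systematically Fooled?'' \emph{Journal of the European Economic Association} 18, 583--617.
\end{description}

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Lemma \ref{graph}}

\noindent Every node before $h_r$ is an ancestor of $h_r$. Suppose $l>k$ and every node before $h_l$ is an ancestor of $h_l$. A path from $h_{l-1}$ to $h_l$ must be a single link, so $h_{l-1}\in H(h_l)$. Since $h_l$ is not a collider, its other parents are linked to $h_{l-1}$, and hence are parents of $h_{l-1}$. This gives (\ref{chain}) at $l$. It also shows that every node before $h_{l-1}$ is an ancestor of $h_{l-1}$. The lemma follows by downward induction. $\blacksquare$

\bigskip
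\noindent\textbf{Proof of Lemma \ref{restrict}}

\noindent Part (iii) is immediate from (\ref{fit}), and so is (iv) when no node is exposed. In the remaining cases $H$ is perfect.

Let $P$ be any full-support distribution. Suppose $x_{H(h_l)}$ is distributed according to $P$, and $x_{h_l}$ is drawn from $P(\cdot\mid x_{H(h_l)})$. Then these variables are jointly distributed according to $P$, and by (\ref{chain}) so is $x_{H(h_{l+1})}$. Call this \emph{propagation}. If all nodes are of one kind, propagation from $h_1$ to $y$ gives $b=0$. This proves (iv), and (i) for inert DAGs.

Otherwise, let $Z$ be the parent set in $H$ of the first node in the second block. For a lever DAG, propagation shows that $x_Z$ has distribution $P_a$ under $\hat P_{a,t}$. It therefore has distribution $P_t$ under $t\hat P_{1,t}+(1-t)\hat P_{0,t}$. The later factors all come from $P_t$, so propagation under this mixture gives (i).

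For an opportunity DAG, $x_Z$ has distribution $P_t$ under $\hat P_{a,t}$. By (\ref{chain}), the factors of the second block involve the first block only through $x_Z$. They do not depend on $t$. Hence
\[
\mu+b_a(q,t)=\sum_{x_Z}P_t(x_Z)f_a(x_Z)
\]
for some function $f_a$. This is affine in $t$. By propagation with $P_a$, it equals $\mu$ at $t=a$. This gives (ii). $\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{realize}}

\noindent Write $\xi_i=x_i-\mu$, and let $E_t$ be expectation under $P_t$. A \emph{fitted mean} is a mean under $\hat P_{a,t}$. I specify $P_0$ and $P_1$ on a growing set $W$ of nodes of $H$. All other variables are \emph{noise}: they equal $1$ with probability $\mu$, independently of each other and of $(a,x_W)$. Noise parents drop out of every factor in (\ref{fit}).

\medskip
\noindent\textit{Step 1: Transmitting a distortion to $y$}

\noindent Let $k\in H$ be a descendant of every node in $W$. Let $z$ be a function of the parents of $k$ in $W$, with fitted mean $\hat z_a(t)$. Add $k$ to $W$ by prescribing
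\begin{equation}\label{relay}
E_a[\xi_k\mid x_W]=
\begin{cases}
u_a\,(z-E_az) & \text{if $k$ is exposed,}\\[4pt]
v_a\,(z-E_\alpha z)\,\dfrac{P_\alpha(x_W)}{P_a(x_W)} & \text{if $k$ is pooled.}
\end{cases}
\end{equation}
Small coefficients preserve full support, and in both cases $E_0\xi_k=E_1\xi_k=0$. The fitted distribution of the earlier variables is unchanged, because $k$ is not a parent of any of them.

If $k$ is exposed, the right-hand side of (\ref{relay}) depends only on $a$ and the parents of $k$. So the fitted mean of $\xi_k$ is $u_a(\hat z_a(t)-E_az)$. If $k$ is pooled, put $v(t)=tv_1+(1-t)v_0$. Then
\begin{equation}\label{pooled}
E_t[\xi_k\mid x_W]=v(t)\,(z-E_\alpha z)\,\frac{P_\alpha(x_W)}{P_t(x_W)} .
\end{equation}
At $t=\alpha$ this depends only on the parents of $k$, so the fitted mean is $v(\alpha)(\hat z_a(\alpha)-E_\alpha z)$. Unless stated otherwise, I choose $v(\alpha)\ne0$ and, when $\alpha\ne\half$, $v(1-\alpha)=0$. The latter choice makes the fitted mean at $1-\alpha$ zero.

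Now continue along any directed path from $k$ to $y$. Add each node by (\ref{relay}), with its predecessor's $\xi$ in the role of $z$. The result is a selection $q$, since $E_a\xi_y=0$. Its distortion is
\begin{equation}\label{product}
b_a(q,\alpha)=\Delta_a\prod_{\text{exposed}}u_a\prod_{\text{pooled}}v(\alpha).
\end{equation}
Here the products run over the nodes of the path, including $k$, each with its own coefficients. The initial distortion $\Delta_a$ is $\hat z_a(\alpha)-E_az$ if $k$ is exposed, and $\hat z_a(\alpha)-E_\alpha z$ if $k$ is pooled. There are two consequences.

(a) If $\Delta_0,\Delta_1\ne0$ and the path contains an exposed node, then $b(q,\alpha)$ covers a neighborhood of the origin. To see this, let $(u_0,u_1)$ at that node range over a small closed square around the origin. Fix the other coefficients, in path order, so that their factors in (\ref{product}) are nonzero and full support holds on the whole square.

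(b) If $\alpha\ne\half$ and the path contains a pooled node, then $b(q,1-\alpha)=0$. By (\ref{mirror}), $b(\tilde q,\alpha)=0$.

\medskip
\noindent\textit{Step 2: Perfect $H$}

\noindent Let $i\rightarrow k$ be the first link along $h_1\rightarrow\cdots\rightarrow h_r$ that joins nodes of different kinds, and use the rest of this path. Start with $W=\{i\}$, $E_a\xi_i=\eta a$ for a small $\eta>0$, and $z=\xi_i$. Then $\Delta_a=\eta(a-\alpha)$ if $i$ is exposed, and $\Delta_a=\eta(\alpha-a)$ if $i$ is pooled. These are nonzero. For an opportunity DAG, (a) applies. For a free DAG, the path from $k$ contains both kinds, so (a) and (b) apply.

For a lever DAG, leave $(v_0,v_1)$ at $k$ unrestricted apart from being small. Give each later node's $\xi$ a conditional mean equal to half its predecessor's $\xi$. This halves the fitted mean at every $t$. In (\ref{pooled}), $z-E_\alpha z$ is positive at $x_i=1$ and negative at $x_i=0$. Hence
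\[
b_1(q,t)-b_0(q,t)=\kappa(t)\,v(t),
\]
where $\kappa(t)>0$ does not depend on $(v_0,v_1)$. At $\alpha$, the slopes of $q$ and $\tilde q$ are therefore $\kappa(\alpha)v(\alpha)$ and $-\kappa(1-\alpha)v(1-\alpha)$. This proves part (i).

\medskip
\noindent\textit{Step 3: Starting at a collider}

\noindent Let $i,j$ be unlinked parents of a collider $k$. Start with $W=\{i,j\}$ and $z=\xi_i\xi_j$, where $E_a\xi_i=E_a\xi_j=0$ and $E_az=\eta$ for both actions. The fitted distribution makes $x_i$ and $x_j$ independent, so $\Delta_a=-\eta$. By (a), this settles stratified DAGs. It also settles free DAGs in which some collider has a descendant in $H$ of the other kind: route the path through that descendant, and apply (a) and (b).

\medskip
\noindent\textit{Step 4: The remaining free DAGs}

\noindent Now $H$ has a collider, and every collider is of the same kind as all its descendants in $H$, hence of the same kind as $y$. Let $h$ be a node of the other kind. It is neither a collider nor a descendant of one. By Lemma \ref{graph}, applied to the last collider, $h$ is an ancestor of that collider.

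Follow a path from $h$ toward it, and let $k$ be the first collider reached. Let $l$ be the first node on this path that is a parent of $k$, and let $L$ be the segment from $h$ to $l$. Let $i,j$ be unlinked parents of $k$. No node of $L$ is a collider, and at most one of $i,j$ belongs to $L$. Put $W=L\cup\{i,j\}$.

First let $x_L$ be a Markov chain under $P_a$, with $E_a\xi_h=\beta_a$, in which each later $\xi$ has conditional mean half its predecessor's. Let the variables in $W\setminus L$ be noise. Then $E_a\xi_l=\gamma\beta_a$, where $\gamma=2^{1-|L|}$. Put $\beta(t)=t\beta_1+(1-t)\beta_0$. The chain's transitions do not depend on $a$, and so are reproduced by (\ref{fit}). The fitted mean of $\xi_l$ is thus $\gamma\beta_a$ if $h$ is exposed, and $\gamma\beta(t)$ if $h$ is pooled. The true and fitted means of $\xi_i\xi_j$ are zero.

Next, add to $P_a(x_W)$ the signed measure
\[
-\frac{\gamma\beta_a}{\mu^2(1-\mu)^2}\;\xi_i\xi_j\;\nu(x_W),
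\]
where $\nu$ makes all variables in $W$ independent with mean $\mu$. For small $\beta_a$ this preserves full support. It changes no marginal that omits $i$ or $j$. A node of $W$ together with its parents never includes both $i$ and $j$, because they are unlinked and $L$ has no collider. So no factor in (\ref{fit}) changes. However, $E_a\xi_i\xi_j$ is now $-\gamma\beta_a$.

Therefore $z=\xi_l+\xi_i\xi_j$ has $E_0z=E_1z=0$, and has the same fitted mean as $\xi_l$. Apply Step 1 from $k$.

If $h$ is exposed, the path from $k$ to $y$ is pooled and $\Delta_a=\gamma\beta_a$. Let $(\beta_0,\beta_1)$ range over a small square, as in (a), and use (b). If $h$ is pooled, the path is exposed and $b_a(q,t)=\gamma\beta(t)\prod u_a$ for every $t$. Choose $\beta(\alpha)\ne0$, with $\beta(1-\alpha)=0$ when $\alpha\ne\half$, and use (a). This completes part (ii). $\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{open}}

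\noindent The selections form an open convex subset of an affine space, and $b_1-b_0$ is a rational function of $(q,t)$ with positive denominator. For each $t$ it is not identically zero in $q$, by Lemma \ref{realize}. So it does not vanish identically on the given open set. Choose a member for which it is nonzero at $t=\half$. For this member it vanishes at only finitely many $t$. For each such $t$, add a member for which it is nonzero there. $\blacksquare$

\bigskip
\noindent\textbf{The construction for Proposition \ref{families}}

\noindent Fix $d$, and put $\theta_a=1+T_d(a)$. In both cases I use one or two auxiliary variables $x$, with distribution $M^\eta_a$ given $a$, and let the others be noise. I set
\[
P_a(y=1\mid x)=\mu+\lambda g^\eta_a(x),\qquad\text{where }\sum_xM^\eta_a(x)g^\eta_a(x)=0 .
\]
This is a selection once $\lambda$ is small, and $\lambda$ is chosen last. Under any DAG, $b_a/\lambda$ is an average of the conditional expectations of $g^\eta$ given the parents of $y$. Any line that is at most $\lambda$ on $D$ satisfies (E1).

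\medskip
\noindent\textit{Part (iii).} Let $x=x_2$, $M^\eta_a(x_2\ne a)=\eta$, and
\[
g^\eta_a(x_2)=\theta_a\,\frac{\mathbf 1[x_2\ne a]-\eta}{1/2-\eta}.
\]
Consider $t=\half$. If $a$ and $x_2$ are unlinked parents of $y$, as in $R^o$, then $b=\lambda\theta$. If they are linked parents of $y$, or if $x_2$ is not a parent of $y$, then $b=0$. If $x_2$ is a parent of $y$ and $a$ is not, then $b/\lambda=O(\eta)$. For small $\eta$, all these lines satisfy (E1). The mirror's lines are their reflections, which satisfy (E1) because $d^*=\half$.

\medskip
\noindent\textit{Part (iv).} I show that, for any $\theta$, the selection can be chosen so that $R^{oo}$ gives $b(q,\alpha)=\lambda\theta$, and every different line of $q$ or $\tilde q$ is at most $\lambda$ on $D$. This statement is symmetric in the actions, so assume $\alpha>\half$.

Let $x=(x_2,x_3)$ and, for a small $\tau>0$,
\[
M_1(11)=\half+\tau,\qquad M_1(00)=\half-\tau,\qquad M_0(10)=M_0(01)=\half .
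\]
At frequency $t$, each variable has mean $\phi_t=\half+t\tau$ and odds $o_t=\phi_t/(1-\phi_t)$. Since $\log o_t=4t\tau+O(\tau^3)$ and $2\alpha>1$, we can fix $\tau$ so that $o_\alpha^2>o_1$. Write $\phi=\phi_\alpha$. Let $g_a=0$ on the support of $M_a$, and for a constant $K$ put
\[
g_1(10)=g_1(01)=\frac{\theta_1}{2\phi(1-\phi)},\qquad
g_0(11)=\frac{\theta_0+K}{\phi^2},\qquad
g_0(00)=-\frac{K}{(1-\phi)^2}.
\]

Let $M^\eta_a$ mix $M_a$ with weight $\eta$ on the uniform distribution. Require $g^\eta_a$ to have mean zero under $M^\eta_a$, and mean $\theta_a$ under the product of the pooled marginals at $\alpha$. At $\eta=0$, $g_a$ solves these two linear equations. Their coefficient vectors are distinct probability vectors, and so are linearly independent. Hence there are solutions $g^\eta_a\rightarrow g_a$ as $\eta\rightarrow0$. By construction, $R^{oo}$ gives $b(q,\alpha)=\lambda\theta$ exactly.

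By (\ref{mirror}) and the symmetry of $D$, it remains to examine the lines of $q$ at $t\in\{\alpha,1-\alpha\}$. Only the links among $a,x_2,x_3,y$ matter. I compute limits as $\eta\rightarrow0$.

Suppose one of $a,x_2,x_3$ is not a parent of $y$. In the limit, any two of these variables have full joint support, while $g=0$ almost surely. So $b/\lambda\rightarrow0$.

Suppose all three are parents of $y$. Then $b_a/\lambda\rightarrow\sum_x\hat M_a(x)g_a(x)$, where $\hat M_a$ is the limiting fitted distribution of $x$. If one of $x_2,x_3$ has both $a$ and the other as parents, then $\hat M_a$ is concentrated on the support of $M_a$, and again $b/\lambda\rightarrow0$. Up to exchanging $x_2$ and $x_3$, the other possibilities are the following. In each, $\hat M_0(11)$ and $\hat M_0(00)$ are positive.
\begin{center}
\begin{tabular}{lc}
\hline
Links among $a,x_2,x_3$ & $\hat M_0(11)/\hat M_0(00)$\\
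\hline
none & $o_t^2$\\
$a\rightarrow x_2$ & $o_t$\\
$x_2\leftarrow a\rightarrow x_3$ & $1$\\
$x_2\rightarrow x_3$ & $o_1$\\
$a\rightarrow x_2\rightarrow x_3$ & $o_1/o_t$\\
\hline
\end{tabular}
\end{center}
The first row at $t=\alpha$ gives the target line. In every other case the ratio is strictly below $o_\alpha^2$. The coefficient of $K$ in the limit of $b_0/\lambda$ is then
\[
\frac{\hat M_0(11)}{\phi^2}-\frac{\hat M_0(00)}{(1-\phi)^2}<0 ,
\]
whereas the limit of $b_1/\lambda$ does not depend on $K$. Every policy puts weight at least $\varepsilon$ on each action. So for $K$ large, these finitely many limiting lines are all negative on $D$. Fix such a $K$, then take $\eta$ small, and finally $\lambda$ small. Every line other than the target is then at most $\lambda$ on $D$. $\blacksquare$

\end{document}
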